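# The Price of Not Knowing Both World and Adversary: Exact Policy Regret Exponents under Eluder Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent policy regret bounds for partially observable Markov games (POMGs) have order $\sqrt T$ and depend on the sum of two Eluder dimensions, one for the world and one for the adversary. We show that this sum does not control regret. We then determine the correct exponents when the learner sees the state and the adversary reacts to recent policies, the state history and its current private signal. Suppose the adversary has $B$ hidden actions and $Y$ signals, and let $k=B+Y-1$. For adversary classes of polylogarithmic Eluder dimension, the minimax exponent is $(2k+1)/(2k+3)$ under the original definition of the dimension, and $(k+1)/(k+2)$ under the definition centred at the true model. With one hidden binary action and no signal, the rates are $T^{5/7+o(1)}$ and $T^{3/4+o(1)}$. The exponent $5/7$ comes, in both directions, from the point–line incidence problem behind Heilbronn's triangle problem.

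## 1 Introduction

A learner facing an adaptive opponent often sees only the consequences of the opponent's behavior. Consider a regulator who announces an inspection policy, after which a firm privately decides whether to comply. The regulator observes an alarm whose error rates are unknown. A rise in alarms may reflect either the firm's response or the detector, so both must be learned from the same data.

Anonymous (n.d.) studies such problems through policy regret in weakly revealing POMGs. That paper factors the dynamics into a world channel and an adversary channel. Its main theorem states a regret bound of $\widetilde O(H(m+\sqrt\beta)\sqrt{d_ET})$, where $H$ is the horizon, $m$ the adversary's memory, $\beta$ a log-covering number, and $d_E$ the **sum** of the Eluder dimensions of the two channels. Arora (2026) uses the same kind of sum under a different revealing condition and proves an $\Omega(\sqrt{d_ET})$ lower bound.

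We ask what separate complexity bounds on the two channels can guarantee. We work with observed states and with adversaries that keep no private memory within an episode. Our contributions are as follows.

1. **The dimensions do not add.** We construct four-state, two-step games that satisfy the assumptions of Anonymous (n.d.) and have regret $\widetilde O(\sqrt T)$ if either the world or the adversary is known. If both are unknown, every algorithm suffers $T^{5/7-o(1)}$. A variant satisfies the revealing condition of Arora (2026) and forces $\Omega(T^{2/3})$ (Corollary 1).

2. **We find the exact exponents.** For every $B\ge2$ and $Y\ge1$, Theorems 1 and 2 give matching bounds for adversary classes of polylogarithmic Eluder dimension. For $k>2$, approaching the exponent within $\eta$ uses a number of learner actions that depends on $\eta$.

| Eluder dimension | Minimax exponent | $B=2,\ Y=1$ |
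|---|---|---|
| Pairwise (Russo & Van Roy, 2013) | $(2k+1)/(2k+3)$ | $5/7$ |
| Centred at the true model | $(k+1)/(k+2)$ | $3/4$ |

### 1.1 Overview of Techniques

- **The world can cancel the adversary.** With a binary hidden action, the world applies an unknown gain and offset to the response probability. Adversaries that are easy to distinguish can therefore look identical, except near one policy each.
- **Cancellation is an incidence problem.** Each such adversary defines a line, which undoes the gain and offset, and a point on that line, which marks its special policy. Small pairwise Eluder dimension forces all but a few of these points to avoid the other lines. At resolution $\delta$ there is room for $\delta^{-3/2+o(1)}$ such pairs. Searching them takes $\delta^{-7/2}$ episodes, which gives $5/7$.
- **Every further world parameter costs a factor $1/\delta$.** We attain this factor by giving each adversary a random linear component. The component keeps the Eluder dimension small, but the matching world erases it.

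### 1.2 Related Work

**Policy regret.** Arora, Dekel & Tewari (2012) introduced policy regret and the mini-batching we use. Nguyen-Tang & Arora (2024; 2025) treat Markov games. The closest works are the two POMG papers above.

**Eluder dimension.** The pairwise definition is due to Russo & Van Roy (2013). Foster et al. (2021) and Li et al. (2022) study centred versions and relate them to the star number of Hanneke & Yang (2015). Our upper bound passes through a star number. Its conversion to regret follows Russo & Van Roy (2016), with a minimax step as in Bubeck et al. (2015). Our final testing argument is the usual one for continuum-armed bandits (Kleinberg, 2004).

**Incidence geometry.** The planar upper bound is due to Cohen, Pohoata & Zakharov (2025). The matching configuration is due to Pohoata (2026), building on Hunter et al. (2026). Our contribution is the reduction in both directions between these results and learning, together with its extension to all $k$.

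## 2 Problem Setup and Preliminaries

We consider POMGs with horizon $H$, $S$ states, $A$ learner actions, $B\ge2$ adversary actions and a fixed initial state.

**Interaction protocol.** At step $h$ both players observe the state $s_h$. The adversary also observes a private signal $y_h\sim\mathbf E_h(\cdot\mid s_h)$ in $[Y]$. The players choose $a_h$ and $b_h$, and then $s_{h+1}\sim\mathbf T_h(\cdot\mid s_h,a_h,b_h)$. The learner never observes $y_h$ or $b_h$. Its rewards $r_h(s_h)\in[0,1]$ are known, and the world $\theta=(\mathbf T,\mathbf E)$ is unknown. The learner's emission matrix is the identity, so these games are single-step weakly revealing with constant $1$.

**Policy regret.** In episode $t$ the learner chooses $\pi^t$ from a class $\Pi$, and the adversary plays $\mathcal R_t(\pi^1,\dots,\pi^t)$. Writing $V$ for the learner's expected return,
$$\mathrm{PR}(T)=\sup_{\pi\in\Pi}\sum_{t=1}^T\Big(V^{\pi,\mathcal R_t(\pi,\dots,\pi)}-V^{\pi^t,\mathcal R_t(\pi^1,\dots,\pi^t)}\Big).$$

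## 3 Structural Assumptions

### 3.1 Adversary Behavior Model

**Assumption 1.** The response is a fixed function of the last $m\ge1$ policies, including the current one. When these all equal $\pi$, the adversary draws $b_h\sim g(\cdot\mid y_h,x)$, where $x=(\pi,s_{1:h})$ and $g$ belongs to a known class $\mathcal G$.

An adversary is *$L$-posterior-Lipschitz* if its action distribution is $L$-Lipschitz in its posterior prediction of the learner's action (Anonymous, n.d.). Our lower bounds satisfy this condition, and our upper bound does not need it.

### 3.2 Eluder Conditions

**Definition 1.** An *eluder sequence* at scale $\varepsilon$ for a real function class $\mathcal F$ consists of points $x_t$ and functions $f_t,f'_t\in\mathcal F$ such that, for a single $\varepsilon'\ge\varepsilon$ and all $t$,
$$\sum_{s<t}(f_t-f'_t)^2(x_s)\le\varepsilon'^2<(f_t-f'_t)^2(x_t).$$
The maximum length is $\dim_{\rm pair}(\mathcal F,\varepsilon)$. The maximum length with all $f'_t$ equal is $\dim_{\rm cen}(\mathcal F,\varepsilon)$.

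A *readout* is a tensor $w=e\otimes v$, where $e$ is a distribution on $[Y]$ and $v\in[0,1]^B$. It acts by
$$\langle w,g\rangle(x)=\sum_{y,b}e(y)\,v(b)\,g(b\mid y,x).$$
Each transition probability seen by the learner is a readout of $g$. For $\bullet\in\{\mathrm{pair},\mathrm{cen}\}$, define
$$d_\bullet(\mathcal G)=\sup_w\dim_\bullet\big(\langle w,\mathcal G\rangle,T^{-2}\big).$$
This measures the complexity of the adversary in the worst *known* world.

## 4 Main Results

Throughout,
$$k=B+Y-1,\qquad\gamma_{\rm pair}=k-\tfrac12,\qquad\gamma_{\rm cen}=k.$$

### 4.1 Algorithmic Framework via Mini-batched Posterior Sampling

Let $\mathcal M$ be a finite cover of the models $M=(\theta,g)$, as in Lemma 3. Let $V_M(\pi)$ be the value of $\pi$ once the response has settled, and let $\pi_M$ maximize it within $1/T$.

**Algorithm 1.** Given a prior on $\mathcal M$ and a batch length $n$, repeat until $T$ episodes have been played:

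1. Draw $M$ from the current posterior.
2. Play $\pi_M$ for $m-1$ episodes and discard the data.
3. Play $\pi_M$ for $n$ episodes and update the posterior.

We bound its Bayesian regret for every prior. The minimax theorem then supplies one algorithm for all models. We make no claim of computational efficiency.

### 4.2 Policy Regret Bounds

**Theorem 1 (Upper bound).** Consider the games of Section 2 with any $\Pi$. Suppose Assumption 1 holds and $d_\bullet(\mathcal G)\le d$ for an integer $d\ge1$. Put $\gamma=\gamma_\bullet$. For every $\eta\in(0,1)$ and $T\ge2$, some algorithm satisfies
$$\mathbb E\,\mathrm{PR}(T)\le C_{B,Y,\eta}\,(HSA)^3d^{k+1}\,T^{\frac{\gamma+1}{\gamma+2}+\eta}+3Hm\,T^{1-\frac3{2\gamma+4}}$$
for every world and every $g\in\mathcal G$.

**Theorem 2 (Lower bound).** Fix $B\ge2$, $Y\ge1$, $L,\eta>0$ and $\bullet$, and put $\gamma=\gamma_\bullet$. There is a constant $A$, equal to $3$ when $k=2$, such that for all large $T$ there are world and adversary classes with these properties:

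1. $H=2$, $S=4$, $m=1$, and $\Pi$ contains all policies.
2. Both classes have size polynomial in $T$, and $d_\bullet(\mathcal G)=O(\log^2T)$.
3. Every adversary satisfies Assumption 1 and is $L$-posterior-Lipschitz.
4. Every algorithm has $\mathrm{PR}(T)\ge T^{\frac{\gamma+1}{\gamma+2}-\eta}$ with probability at least $3/4$ on some instance.

**Corollary 1 (The channel sum does not control regret).** Let $B=2$ and $Y=1$.

(i) The pairwise instances of Theorem 2 have $d_E=O(1)$ and $\beta=O(\log T)$ in the sense of Anonymous (n.d.), with the channels of that paper's Appendix C.1. They force regret $T^{5/7-\eta}$, although $\widetilde O(\sqrt T)$ is achievable if either the world or the adversary is known.

(ii) There are instances with properties 1–3 that satisfy the revealing condition of Arora (2026) with constant $1/2$, have channel sum $O(\log T)$ in that paper's sense, and force regret $\Omega(T^{2/3})$.

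**Comparison with prior work.** Part (i) contradicts Theorem 1 of Anonymous (n.d.). The failing step is inequalities (25)–(26) there, which bound each channel's error by the observable error and so exclude cancellation. Our hard classes are not low-dimensional linear classes, so they do not refute a $\sqrt T$ rate for linear adversaries.

The revealing condition of Arora (2026) compares two worlds under the *same* adversary. Part (ii) shows that a $\sqrt T$ bound in terms of the channel sum needs more than this condition and posterior-Lipschitzness.

**Proof overview.** Appendix A bounds the number of models that can each hide a private error. Appendix B converts this count into Theorem 1. Appendix C constructs classes that attain the count, and Appendix D embeds them in games.

## 5 Conclusion and Discussion

In the games studied here, a small Eluder dimension for the adversary guarantees sublinear policy regret. The exponent is set by the number of world parameters that mix the response into a single transition probability, and by which definition of the dimension is used.

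The lower bounds apply to every larger family of weakly revealing POMGs. We have not determined the exponents for noisy state observations or for adversaries with private memory within an episode.

## References

- Anonymous (n.d.). Policy regret minimization in partially observable Markov games. Manuscript under review.
- R. Arora (2026). Minimax-optimal policy regret in partially observable Markov games. arXiv:2606.02363.
- R. Arora, O. Dekel, A. Tewari (2012). Online bandit learning against an adaptive adversary: from regret to policy regret. ICML.
- S. Bubeck, O. Dekel, T. Koren, Y. Peres (2015). Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT.
- A. Cohen, C. Pohoata, D. Zakharov (2025). Lower bounds for incidences. Invent. Math.; arXiv:2409.07658.
- D. Foster, A. Rakhlin, D. Simchi-Levi, Y. Xu (2021). Instance-dependent complexity of contextual bandits and reinforcement learning. COLT.
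- S. Hanneke, L. Yang (2015). Minimax analysis of active learning. JMLR.
- Z. Hunter, C. Pohoata, J. Verstraëte, S. Zhang (2026). Large point-line matchings and small Nikodym sets. arXiv:2601.19879.
- R. Kleinberg (2004). Nearly tight bounds for the continuum-armed bandit problem. NeurIPS.
- G. Li, P. Kamath, D. Foster, N. Srebro (2022). Understanding the eluder dimension. NeurIPS.
- T. Motzkin, E. Straus (1965). Maxima for graphs and a new proof of a theorem of Turán. Canad. J. Math.
- T. Nguyen-Tang, R. Arora (2024). Learning in Markov games with adaptive adversaries. NeurIPS.
- T. Nguyen-Tang, R. Arora (2025). Policy-regret minimization in Markov games with function approximation. ICML.
- C. Pohoata (2026). The sharp exponent for the minimal distance problem. arXiv:2607.20422.
- D. Russo, B. Van Roy (2013). Eluder dimension and the sample complexity of optimistic exploration. NeurIPS.
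- D. Russo, B. Van Roy (2016). An information-theoretic analysis of Thompson sampling. JMLR.

## A Bounding Stars via Incidences

In the appendices, implicit constants may depend on $B,Y,\eta$, and in Appendix D also on $L$.

Fix $\Delta\in[2T^{-2},1]$ and set $\sigma=\Delta/(100\sqrt d)$. A *$\Delta$-star* around a function $F_\star$ is a family of points $x_i$ and functions $F_i=\langle w_i,g_i\rangle$, with readouts $w_i$ and $g_i\in\mathcal G$, such that
$$|F_i-F_\star|(x_i)>\Delta,\qquad|F_i-F_\star|(x_j)\le\sigma\quad(j\ne i).$$

We use the following result.

**Incidence theorem** (Cohen, Pohoata & Zakharov, 2025, Corollary 1.2). Given $N\ge2$ points in $[0,1]^2$ and a line through each, some point lies within $C_\eta N^{-2/3+\eta}$ of the line assigned to another point.

**Lemma 1.** If $d_\bullet(\mathcal G)\le d$, every $\Delta$-star has size at most $\mathfrak s(\Delta)=O(d\,\sigma^{-\gamma_\bullet-\eta})$.

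*Proof.* Replacing $(e,v)$ by $(e',v')$ changes a readout's value by at most $\|e-e'\|_1+\|v-v'\|_\infty$. We will round the readouts so that each $F_i$ changes by at most $\sigma$. After rounding, for distinct $i,j,l$,
$$|F_i-F_j|(x_l)\le4\sigma,\qquad|F_i-F_j|(x_i)>\Delta-3\sigma.\tag{1}$$

**Centred case.** Readouts have $k$ parameters, so we can round to $O(\sigma^{-k})$ values. Suppose $d+2$ indices share a value, and use one of them as the centre. By (1), the others form an eluder sequence of length $d+1$ with threshold $\Delta/2$. This is impossible.

**Pairwise case.** Write $v_i=\beta_i\mathbf 1+\alpha_i\bar v_i$, where $\alpha_i\in[0,1]$ and $\bar v_i\in[0,1]^B$ has one coordinate equal to $0$ and another equal to $1$. The pairs $(e_i,\bar v_i)$ lie in finitely many bounded polytopes of dimension $k-2$. Round them to $O(\sigma^{2-k})$ values.

It suffices to show that $O(d\sigma^{-3/2-\eta})$ indices share any one value. For these indices, $F_i=\beta_i+\alpha_if_i$, where the $f_i$ take values in $[0,1]$ and belong to a single class $\langle w,\mathcal G\rangle$.

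*Step 1: pass to points and lines.* At most two indices have $\alpha_i\le\sigma$. Indeed, for two such indices $F_i-F_j$ oscillates by at most $2\sigma$, and a third index would contradict (1).

Group the others by $\alpha_i\in(a/2,a]$, for dyadic $a\in(\sigma,1]$. Within a group, set aside one index $0$ and define
$$u_i=f_0(x_i),\qquad\ell_i(u)=\frac{\alpha_0u+\beta_0-\beta_i}{\alpha_i},\qquad\tau=\frac{8\sigma}a<8.$$
The slopes lie in $(1/2,2)$. Since $f_i(x_l)-\ell_i(u_l)=(F_i-F_0)(x_l)/\alpha_i$, inequality (1) gives
$$|f_i(x_l)-\ell_i(u_l)|\le\tau\quad(l\ne i),\qquad|f_i(x_i)-\ell_i(u_i)|>\frac{\Delta-3\sigma}a.\tag{2}$$
If at least two indices remain, all points $(u_i,\ell_i(u_i))$ lie in $[0,1]\times[-11,11]$. Call $j\ne i$ a *partner* of $i$ if $|\ell_j-\ell_i|(u_i)\le\tau$.

*Step 2: indices without a partner.* The point of such an index is at distance at least $\tau/\sqrt5$ from every other line. After rescaling, the incidence theorem bounds the number of these indices by $O(\tau^{-3/2-\eta})$.

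*Step 3: indices with a partner.* Choose a partner $j(i)$ for each. The graph with edges $\{i,j(i)\}$ has an orientation of out-degree at most one, so it is 3-colourable. Divide $[0,1]$ into $O(1/\tau)$ intervals of length at most $\tau$.

Let $i\ne l$ have the same colour, with $u_i,u_l$ in the same interval. Then $l\ne j(i)$ and $|\ell_i-\ell_{j(i)}|(u_l)\le3\tau$. By (2),
$$|f_i-f_{j(i)}|(x_l)\le5\tau,\qquad|f_i-f_{j(i)}|(x_i)>\frac{\Delta-19\sigma}a>\frac\Delta{2a}.$$
Since $5\tau\sqrt d<\Delta/(2a)$, any $d+1$ such indices would form an eluder sequence. Hence $O(d/\tau)$ indices have a partner.

Summing both counts over dyadic $a$ gives $O(d\sigma^{-3/2-\eta})$. ∎

**Lemma 2 (Decoupling).** Let $(F,X)$ be a finitely supported random pair, with $F$ of the form $\langle w,g\rangle$. Let $F'$ be an independent copy of $F$. For any fixed $F_\star$,
$$\Pr\big(|F-F_\star|(X)>\Delta\big)^2\le2\,\mathfrak s(\Delta)\Pr\big(|F'-F_\star|(X)>\sigma\big).$$

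*Proof.* Form a graph on the pairs $(F,x)$ in the support with $|F-F_\star|(x)>\Delta$. Join two pairs if either function has error greater than $\sigma$ at the other's point. Independent sets are $\Delta$-stars.

By the theorem of Motzkin & Straus (1965), two independent draws from any distribution on the vertices are equal or adjacent with probability at least the reciprocal of the independence number. In either case, one of the two cross errors exceeds $\sigma$. Apply this to the law of $(F,X)$ conditioned on being a vertex. ∎

## B Proof of the Upper Bound

Let $P_M^\pi$ be the law of the learner's trajectory under the settled response.

**Lemma 3.** There is a set $\mathcal M$ of models with $\log|\mathcal M|=O(HS^2Ad\log(dT))$ such that every model has a representative whose trajectory law is within $O(HS/T^2)$ in total variation, for every $\pi$.

*Proof.* Put $\varepsilon=T^{-2}$ and consider one coordinate class $\{g(b\mid y,\cdot):g\in\mathcal G\}$. If a subclass has diameter greater than $2\varepsilon$ at some point, split it by its value at that point into intervals of length at most $\varepsilon/\sqrt d$. Continue recursively.

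Suppose a branch has $d+1$ splits, and let $f'$ be a function at its end. At each split, some function differs from $f'$ by more than $\varepsilon$ while agreeing with it within $\varepsilon/\sqrt d$ at all earlier split points. This contradicts $\dim_{\rm cen}\le d$, which holds under either hypothesis.

There are thus at most $\lceil\sqrt d/\varepsilon\rceil^d$ leaves, each of diameter at most $2\varepsilon$. Take the common refinement over $(y,b)$, and cover the entries of the world at accuracy $\varepsilon$. Coupling the trajectories step by step gives the claim. ∎

*Proof of Theorem 1.* Set
$$\Delta_0=T^{-1/(\gamma+2)},\qquad n=\lceil\Delta_0^{-3/2}\rceil,\qquad K=\lceil T/n\rceil.$$
The discarded episodes and the comparator's first $m-1$ episodes cost at most $Hm(K+1)$, which is bounded by the second term of the theorem. It remains to bound the sum of the nonnegative gaps $\sup_\pi V_{M^*}(\pi)-V_{M^*}(\pi^t)$ over $K$ full batches, where $M^*$ is the true model.

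By Lemma 3, assuming $M^*\in\mathcal M$ changes the expectation of this sum by $O(H^2S)$. There are finitely many deterministic batch strategies using the policies $\pi_M$. By the minimax theorem, it suffices to analyze Algorithm 1 under an arbitrary prior.

**Information.** Condition on the history before batch $j$. The true model $M^*$ and the sampled model $M$ are independent draws from the posterior. Let $M'$ be a third draw. Let $I_j$ be the mutual information between $M^*$ and the batch data given $M$. The chain rule gives $\sum_j\mathbb EI_j\le\log|\mathcal M|$.

Write $\mathsf h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$, and abbreviate $\mathsf h=\mathsf h(P_{M^*}^{\pi_M},P_{M'}^{\pi_M})$. Squared Hellinger distance is at most KL divergence. The triangle inequality through the posterior mixture therefore bounds the expected squared distance between the two $n$-fold products by $4I_j$. That squared distance equals $2-2(1-\mathsf h^2/2)^n\ge\frac12\min(1,n\mathsf h^2)$. Hence
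$$\mathbb E\min(1,n\mathsf h^2)\le8I_j.\tag{3}$$

**Regret.** Fix $(h,s,a,s')$ and put
$$F_M=\big\langle\mathbf E^M_h(\cdot\mid s)\otimes\mathbf T^M_h(s'\mid s,a,\cdot),\,g_M\big\rangle.$$
Draw a trajectory from $P_{M^*}^{\pi_M}$. Set $X=(\pi_M,s_{1:h})$ if $(s_h,a_h)=(s,a)$. Otherwise let $X$ be a dummy point at which all functions vanish.

By Assumption 1, in the first case $F_M(X)$ is model $M$'s probability of moving to $s'$ given the learner's history. Since $M$ and $M^*$ have the same law, the expected gap per episode is at most
$$\frac1T+\mathbb E\big[V_M(\pi_M)-V_{M^*}(\pi_M)\big]\le\frac1T+H\sum_{h,s,a,s'}\mathbb E|F_M-F_{M^*}|(X),\tag{4}$$
where the inequality is the simulation lemma.

**Decoupling.** For two joint laws of $(U,Z)$, the triangle inequality through $P_U\otimes Q_{Z\mid U}$ gives
$$\mathbb E_{U\sim P}\,\mathsf h^2(P_{Z\mid U},Q_{Z\mid U})\le4\mathsf h^2(P,Q).$$
Thus, given the three models, $\mathbb E(F_{M'}-F_{M^*})^2(X)\le4\mathsf h^2$. Markov's inequality and (3) yield
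$$\Pr\big(|F_{M'}-F_{M^*}|(X)>\sigma\big)\le8\Big(1+\frac4{n\sigma^2}\Big)I_j.$$
Apply Lemma 2 conditionally on $M^*$, use Jensen's inequality, and integrate the tail. With $\sigma=\Delta/(100\sqrt d)$,
$$\mathbb E|F_M-F_{M^*}|(X)\le\Delta_0+4\sqrt{\frac{I_j}n}\int_{\Delta_0}^1\sqrt{\mathfrak s(\Delta)\Big(n\Delta^2+\frac{4\Delta^2}{\sigma^2}\Big)}\,\frac{d\Delta}\Delta.$$
Because $\gamma\ge3/2$, we have $n\Delta^2\le2(\Delta/\Delta_0)^\gamma$. By Lemma 1, the expression under the last square root is $O(d^{(k+5)/2}\Delta_0^{-\gamma-\eta})$.

Substitute into (4), multiply by $n$, and sum over $j$ by Cauchy–Schwarz. Since $nK\le2T$, the total is
$$O\Big(H^2S^2A\Big[T\Delta_0+d^{(k+5)/4}\log T\,\sqrt{T\Delta_0^{-\gamma-\eta}\log|\mathcal M|}\Big]\Big).$$
Lemma 3 and the choice of $\Delta_0$ complete the proof. ∎

## C Hard Classes with Small Eluder Dimension

Fix $\eta\in(0,1)$ and let $\delta$ be sufficiently small.

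### C.1 Planar configurations

A *flag* is a pair $(u_i,\ell_i)$, where $u_i\in[0,1]$ and $\ell_i$ is an affine function with slope $\xi_i\in[1,2]$ and $|\ell_i(0)|\le1$. Write $i\to j$ if $|\ell_j-\ell_i|(u_i)\le\delta$. A *chain* is a sequence of distinct flags with $i_s\to i_t$ for all $s<t$.

**Lemma 4.** Each of the following families exists, with the points $(u_i,\ell_i(0))$ being $\delta/2$-separated in the sup norm:

- (a) $\Omega(\delta^{-3/2+\eta})$ flags with no chain of length two;
- (b) $\Omega(\delta^{-2})$ flags whose chains have length $O(\log(1/\delta))$;
- (c) $\Omega(\delta^{-1})$ flags of slope $1$ with no chain of length two.

*Proof.* (a) This is the construction of Pohoata (2026), in our normalization. Fix a totally real number field of degree $n\ge1/\eta$, embedded in $\mathbb R$, and define $Q$ by $(3Q^2)^{-n}=\delta$.

Let $x$ range over its algebraic integers with all conjugates in $[0,Q]$. Let $y$ range over its algebraic integers of trace zero with all conjugates in $[-Q^2,Q^2]$. These lattices have ranks $n$ and $n-1$, so there are $\Omega(Q^{3n-2})=\Omega(\delta^{-3/2+1/n})$ pairs. Set
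$$u=x/Q,\qquad\xi=1+u,\qquad\ell(0)=-(x^2+y)/(2Q^2).$$
For distinct pairs,
$$(\ell_i-\ell_j)(u_i)=\frac{(x_i-x_j)^2-(y_i-y_j)}{2Q^2}.$$
The numerator is nonzero: it has positive trace if $x_i\ne x_j$, and equals $y_j-y_i$ otherwise. It is an algebraic integer whose conjugates have modulus at most $3Q^2$. Its norm has modulus at least one, so its own modulus is at least $(3Q^2)^{1-n}$. The quotient therefore has modulus greater than $\delta$. Separation follows from $|\ell_i-\ell_j|(u_i)\le|\ell_i(0)-\ell_j(0)|+|u_i-u_j|$.

(b) Let $Q=\lfloor1/(32\delta)\rfloor$. For $j,j'\in[Q]$, take $u=j\sqrt2\bmod1$, $\xi=1+j/Q$ and $\ell(0)=j'/Q$. For a nonzero integer $j$, the distance from $j\sqrt2$ to $\mathbb Z$ is at least $1/(4|j|)$. So flags of different slopes satisfy
$$|\xi-\xi'|\,|u-u'|\ge8\delta.$$
Flags of equal slope have intercepts at least $32\delta$ apart. This gives separation, and shows that slopes in a chain are distinct.

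For positions $s<s'<t<t'$ in a chain, $|\ell_t-\ell_{t'}|\le2\delta$ at both $u_s$ and $u_{s'}$. Hence $|\xi_t-\xi_{t'}||u_s-u_{s'}|\le4\delta$, and so $|\xi_t-\xi_{t'}|\le\frac12|\xi_s-\xi_{s'}|$. Slope differences lie in $[1/Q,1]$, so the chain has length $O(\log Q)$.

(c) Take $u_i=0$ and $\ell_i(u)=2i\delta+u$ for $1\le i\le1/(2\delta)$. ∎

### C.2 Lifting to $k$ parameters

Let $D=Y(B-1)$. Consider all vectors
$$\omega=(1,e_2,\dots,e_Y)\otimes(1,\nu_2,\dots,\nu_{B-1})\in[0,1]^D$$
whose $k-2$ free entries lie in $\delta\mathbb Z\cap[0,1]$. They are $\delta$-separated in the sup norm, and their first coordinate is $1$.

A *type* $i$ consists of a flag from a fixed family in Lemma 4 and one such vector $\omega_i$. The number $N$ of types is $O(\delta^{-k})$. It is $\Omega(\delta^{-\gamma_{\rm pair}+\eta})$ for family (a) and $\Omega(\delta^{-\gamma_{\rm cen}})$ for family (b).

We next choose a height $\mu$ and vectors $\psi_i\in[0,1]^r$.

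- If $k=2$, let $r=1$, $\mu=\delta/24$ and $\psi_i=(1+\ell_i(0))/2$.
- If $k>2$, let $\rho=\delta^\eta$ and $\mu=\rho^2\delta$. Fix integers $q,r$ with $\eta q^2>3D+3kq$ and $\eta(r-q)>kq$. Choose each $\psi_i$ at Euclidean distance at least $\rho$ from the span of every set of at most $q$ earlier vectors. This is possible because the excluded volume is $O(N^q\rho^{r-q})=o(1)$.

For $z=(u,\psi)\in[0,r+1]^{1+r}$, put
$$z_i=(u_i,\psi_i),\qquad\varphi_i(z)=(\mu-\|z-z_i\|_\infty)_+.$$
The supports $U_i$ of these bumps are disjoint. Given matrices $\Phi_i\in[-1,1]^{D\times r}$, define
$$G_i(z)=\big(\ell_i(u)+\varphi_i(z)-\langle\omega_i,\Phi_i\psi\rangle\big)\mathbf e_1+\Phi_i\psi,$$
where $\mathbf e_1$ is the first basis vector. These functions are bounded and Lipschitz uniformly in $\delta$, and
$$\langle\omega_i,G_i(z)\rangle=\ell_i(u)+\varphi_i(z).\tag{5}$$

**Lemma 5.** The matrices can be chosen so that, for every $\|\zeta\|_\infty\le1$ and $\varepsilon\le\delta$, the class $\{\langle\zeta,G_i\rangle\}_i$ has dimension $O(\log^2(1/\varepsilon))$ at scale $\varepsilon$. The dimension is pairwise for families (a) and (c), and centred for family (b).

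*Proof.* Scaling a class down cannot increase its dimension, so assume $\|\zeta\|_\infty=1$. Write
$$f_i=\langle\zeta,G_i\rangle=\lambda_i+\zeta_1\varphi_i,\qquad\lambda_i(z)=\zeta_1\ell_i(u)+\langle\zeta-\zeta_1\omega_i,\Phi_i\psi\rangle.$$
Each $\lambda_i$ is affine with bounded coefficients.

We use the standard bound for linear classes with bounded dimension, coefficients and features $\phi$. Their eluder sequences have length at most $d_0=O(\log(1/\varepsilon))$, even if the current error need only exceed $\varepsilon'/2$. Indeed, each step multiplies $\det(\varepsilon'^2I+\sum_s\phi_s\phi_s^\top)$ by a factor $1+\Omega(1)$.

*Step 1: extract a ladder.* Take an eluder sequence $(z^t,f_{i_t},f_{j_t})$. On any one $U_l$ the class is linear in $(1,z,\varphi_l(z))$, so $U_l$ contains at most $d_0$ of the points. Keep one point in each occupied $U_l$, and all points outside the supports.

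Draw an arrow from $t$ to $s\ne t$ if $z^s\in U_{i_t}\cup U_{j_t}$. Out-degrees are at most two, so the graph is 5-colourable. Keep its largest colour class. Now $f_{i_t}-f_{j_t}=\lambda_{i_t}-\lambda_{j_t}$ at every other retained point. Hence at most $d_0$ steps have $|\lambda_{i_t}-\lambda_{j_t}|(z^t)>\varepsilon'/2$. Discard them.

At each remaining step a bump contributes more than $\varepsilon'/2$. Thus $\varepsilon'<2\mu$ and $z^t\in U_{i_t}\cup U_{j_t}$. In the pairwise case, swap names so that $z^t\in U_{i_t}$. In the centred case, achieve this by discarding at most one step.

After renumbering, the $i_t$ are distinct, no $j_t$ equals any $i_s$, and
$$|\lambda_{i_t}-\lambda_{j_t}|(z_{i_s})\le C_1\mu\qquad(s\le t),\tag{6}$$
where $C_1$ is a constant, equal to $3$ if $k=2$. Call such a sequence a *ladder*. If ladders have length at most $\Lambda$, the original sequence has length at most $5d_0(d_0+1+\Lambda)$.

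*Step 2: near types.* Let $c_1=1/(8Dr)$. Call $i$ *near* if $\|\zeta-\zeta_1\omega_i\|_\infty<c_1\delta$, and *far* otherwise. If a near type exists, then $|\zeta_1|\ge1/2$, and all near types share the same $\omega$. Distinct near types therefore have distinct flags.

For a near type $i$, the second term of $\lambda_i$ is at most $\delta/8$ in modulus at every $z_l$. Since $\mu\le\delta/(8C_1)$, near types satisfy
$$|\lambda_i-\lambda_j|(z_i)\le2C_1\mu\quad\Longrightarrow\quad i\to j.\tag{7}$$
If $k=2$, every type is near. In that case skip Step 3 and put $q=0$.

*Step 3: far types.* Draw all matrix entries independently and uniformly from $[-1,1]$. We claim that, with positive probability, the following pattern occurs for no $\zeta$: distinct types $a_1,\dots,a_q$, distinct far types $l_1,\dots,l_q$, and types $l'_t\notin\{l_1,\dots,l_q\}$ with
$$|\lambda_{l_t}-\lambda_{l'_t}|(z_{a_s})\le C_1\mu\qquad(s,t\in[q]).\tag{8}$$

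Round $\zeta$ to a $\mu$-net of size $O(\mu^{-D})$. This changes (8) by $O(\mu)$ and leaves a coordinate of each $\zeta-\zeta_1\omega_{l_t}$ with modulus at least $c_1\delta/2$. Fix the net point and the types. Condition on all matrix rows except the corresponding row of each $\Phi_{l_t}$.

For each of these $q$ independent rows, (8) confines its inner products with $\psi_{a_1},\dots,\psi_{a_q}$ to intervals of length $O(\mu/\delta)=O(\rho^2)$. These vectors have Gram determinant at least $\rho^{2q}$, so the inner products have joint density $O(\rho^{-q})$. The probability of (8) is therefore $O(\rho^{q^2})$. A union bound gives $O(\mu^{-D}N^{3q}\rho^{q^2})=o(1)$, which proves the claim. Fix such matrices.

*Step 4: ladders are short.* Use the first $q$ indices of a ladder as the $a_s$. By Step 3, at most $q$ later steps have $i_t$ far.

If two steps $s<t$ have near $i_s,i_t$ and $j_s=j_t$, then (6) and (7) give $i_s\to i_t$. In the centred case, the near steps thus form a chain, and $\Lambda\le2q+O(\log(1/\delta))$.

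In the pairwise case there are no chains of length two. The $j_t$ at near steps are therefore distinct. They are also far, by (7) and the case $s=t$ of (6). Applying Step 3 with $l_t=j_t$ and $l'_t=i_t$ bounds the number of later near steps by $q$. Hence $\Lambda\le3q$. ∎

## D Proofs of the Lower Bounds

*Proof of Theorem 2.* Use family (a) in the pairwise case and family (b) in the centred case. The states are $\{0,1\}^2$, the learner's actions are $0,\dots,r+1$, and the adversary's actions are $0,\dots,B-1$. If the learner's first action has law $p$, put
$$z=(u,\psi)=(r+1)(p_1,\dots,p_{r+1}).$$
Every $z_i$ is attained by some $p$. Let $c>0$ be a small constant independent of $\delta$, and put $c'=c^2/(2B)$.

**Adversary.** At step 1, type $i$ plays each $b\ge1$ with probability
$$g_i(b\mid y,\pi)=\frac{1+c\,G_i(z)_{y,b}}{2B},$$
and plays $0$ otherwise. At step 2 it always plays $0$.

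At step 1 its posterior prediction of the learner's action is $p$, for every signal and every world. It is therefore $L$-posterior-Lipschitz for small $c$. Every readout of $g_i$ at step 1 equals a constant plus $\langle\zeta,G_i\rangle$, where the constant and $\zeta$ do not depend on $i$ and $\|\zeta\|_\infty\le1$. So Lemma 5 applies.

**World.** Let $e$ and $\nu$ be the factors of $\omega_i$, with $e_1=\nu_1=1$. In world $i$ the signal has law $e/\|e\|_1$. From every state at step 1, the next state is $(\mathbf 1\{a\ne1\},o)$, where $o$ is Bernoulli with mean $v_i(b)$ and
$$v_i(0)=\frac12-\frac{c\,(\|\omega_i\|_1+c\,\ell_i(0))}{2B\xi_i},\qquad v_i(b)=v_i(0)+\frac{c\,\|e\|_1\nu_b}{\xi_i}\quad(b\ge1).$$
For small $c$ these means lie in $[1/4,3/4]$. By (5), when world $i$ meets adversary $i$,
$$\Pr(o=1)=\frac12+c'u+\frac{c'\varphi_i(z)}{\xi_i}.\tag{9}$$
Outside $U_i$, the observations do not depend on $i$.

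The only reward is $\frac12\big(o+c'(r+1)\mathbf 1\{a\ne1\}\big)$, paid at step 2. It is a function of the state and lies in $[0,1]$. Since $u=(r+1)p_1$, the value is a constant plus $c'\varphi_i(z)/(2\xi_i)$. Every episode played outside $U_i$ thus has regret at least $c'\mu/4$.

**Regret lower bound.** Let $\mathbb P_i$ be the law of the interaction on instance $i$. Let $\mathbb P_0$ be its law when the bump is removed from (9). Let $n_i$ count the episodes with $z\in U_i$.

The supports are disjoint, so some $i$ has $\mathbb E_0n_i\le T/N$. The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\le\mu^2T/N$. If $N\ge16$ and $T\le N/(32\mu^2)$, the inequalities of Markov and Pinsker give
$$\mathbb P_i(n_i>T/2)\le\frac2N+\frac18\le\frac14.$$
Hence $\mathrm{PR}(T)\ge c'\mu T/8$ with probability at least $3/4$.

The condition on $T$ holds when $\delta$ is a small constant multiple of $T^{-1/(\gamma+2-\eta)}$. Since $\mu=\Omega(\delta^{1+2\eta})$, the regret is
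$$\Omega\big(T^{1-(1+2\eta)/(\gamma+2-\eta)}\big).$$
Also $N$ is polynomial in $T$, and Lemma 5 gives $d_\bullet(\mathcal G)=O(\log^2T)$. Running the construction with a sufficiently small $\eta$ proves the theorem. ∎

*Proof of Corollary 1.* Let $k=2$ and use family (a) or (c). Then $G_i=\ell_i+\varphi_i$. On $U_i\cup U_j$ we have $|\ell_i-\ell_j|\ge\delta-\mu\ge2\mu$. So, everywhere,
$$\tfrac12|\ell_i-\ell_j|\le|G_i-G_j|\le2|\ell_i-\ell_j|.\tag{10}$$

In both cited papers, the world channel lists the next-state law for each $b$, and the adversary channel weights this list by $g$. At step 1 the world error is therefore a constant multiple of $\sum_b|v(b)-v^*(b)|$, which does not depend on the policy. The adversary error is $|G_i-G_{i^*}|(z)$ up to constant factors. Both errors vanish at step 2.

(i) The Eluder condition of Anonymous (n.d.) asks that a budget $\lambda$ on past squared errors imply cumulative squared error $O(d_E\lambda\log t)$. We read it for $\lambda\ge1$ and $t\ge2$, since no nonzero class satisfies it at $t=1$ or for all small $\lambda$.

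For the world errors, the condition holds with constant dimension by a harmonic sum. For the adversary errors, it holds with constant dimension by (10) and the elliptical potential lemma in dimension two. There are at most $N^2$ joint models, so $\beta=O(\log T)$ at constant confidence.

If the adversary is known, the problem is a linear bandit in $v$. If the world is known, (10) gives the value class pairwise dimension $O(\log T)$. In both cases the algorithm of Russo & Van Roy (2013) has regret $\widetilde O(\sqrt T)$.

(ii) Use family (c). Here $N\asymp1/\delta$ and $\mu=\delta/24$, so the proof of Theorem 2 with $\delta\asymp T^{-1/3}$ gives regret $\Omega(T^{2/3})$. The centred dimensions of the two error classes are at most $1$ and $O(\log T)$.

With window length one, the revealing condition of Arora (2026) requires that, under any common response, the $\ell_1$ distance between two worlds' next-observation laws be at least a constant times the distance between their channels. All slopes equal $1$, so $v_i(1)-v_i(0)=c$ for every $i$. The first distance is then $2|v_i(0)-v_j(0)|$, and the second is at most $4|v_i(0)-v_j(0)|$. The condition holds with constant $1/2$. ∎
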